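\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\noindent{\bf #1. }}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\cZ}{\mathcal Z}

\title{Identifying the rank of a LAROS solution from perturbed data:\\ polynomial time up to rank two, PosSLP-hard at rank three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LAROS problem extracts a feature from a data matrix by minimizing a weighted sum of the nuclear norm and the $\ell_1$-norm. We study the complexity of finding the exact rank of its solution, and the rows and columns that it occupies, after all data entries are randomly perturbed. With high probability, one can decide in polynomial time whether the rank is at most two, and if so find the rows and columns. Distinguishing rank three from rank four is PosSLP-hard, and so is deciding whether a given row is used. This holds for positive matrices, with the weight part of the input, even when the answer is constant on a ball of inverse polynomial radius. We also show that, for suitable observation patterns, the sign of a missing entry of a minimum nuclear norm completion is PosSLP-hard to find, even when that entry is not small and all observed entries are perturbed by an inverse polynomial amount.
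\end{abstract}

\section{Introduction}

Suppose that the columns of a nonnegative matrix $A\in\R^{m\times n}$ are images. A group of pixels that occurs with proportional intensities in a group of images is a feature of the data, and it appears in $A$ as a large approximately rank-one submatrix (LAROS). Doan and Vavasis \cite{DV} proposed to locate it by solving
\begin{equation}\label{eq:laros}
\begin{array}{rl}
\min & \norm{X}_\theta:=\norm{X}_*+\theta\norm{X}_1\\
\mathrm{s.t.} & \ip{A}{X}=1,
\end{array}
\end{equation}
where $\theta>0$. Doan, Toh and Vavasis \cite{DTV} solve \eqref{eq:laros} by a proximal point algorithm, erase the submatrix that they find, and repeat. The information needed from \eqref{eq:laros} is therefore discrete: the rank of the solution and the rows and columns that it occupies. For rank-one solutions, they give a stopping criterion that certifies this information from an approximate solution. They suggest that similar tests apply to other nuclear norm problems, such as matrix completion.

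No such test can be expected to stop quickly on data for which the answer is about to change. The natural hope is that this is the only obstacle, and that a little noise removes it. For semialgebraic convex programs with a generic objective, the solution lies on a manifold that is stable under perturbation (Bolte et al.\ \cite{BDL}). Drusvyatskiy et al.\ \cite{DVW} show that \eqref{eq:laros} has a sparse rank-one solution for a set of data of positive measure. For linear programming, Spielman and Teng \cite{ST} prove that after a random perturbation the optimal basis can be read off from a moderately accurate solution. Related positive results appear in \cite{EHM} for real-number algorithms of controlled algebraic degree, and in \cite{SDP26} for semidefinite programming.

In this paper, we show that the hope is justified for Problem \eqref{eq:laros} up to rank two and, unless $\mathrm{PosSLP}\in\mathrm{BPP}$, no further. PosSLP is the problem of deciding whether an arithmetic circuit computes a positive integer.
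\begin{itemize}
\item If the entries of $A$ are independent with bounded densities, then with high probability one can decide in polynomial time whether the solution has rank at most two, and if so find its rank, rows and columns (Theorem \ref{thm:easy}).
\item From any PosSLP instance we build a weight $\theta$ and a ball of positive matrices of inverse polynomial radius. Depending on the answer, either the solution has rank three and omits a designated row throughout the ball, or it has rank four and uses that row throughout the ball (Theorem \ref{thm:hard}). In the second case the fourth singular value is doubly exponentially small on the whole ball.
\item From any PosSLP instance we build an observation pattern and a ball of observed values of inverse polynomial radius. Throughout the ball, a designated missing entry of every minimum nuclear norm completion has at least inverse polynomial size, and its sign gives the answer (Theorem \ref{thm:mc}).
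\end{itemize}

The closest earlier hardness result known to us is that of Tarasov and Vyalyi \cite{TV}, who reduce PosSLP to semidefinite feasibility in the worst case. There the circuit is written into the coefficients of the constraints. In \eqref{eq:laros} the norm is fixed and every entry of $A$ is perturbed, so the circuit has to be stored elsewhere. We store it in the zero pattern of the solution. The zeros of a rank-three matrix are incidences between points and lines, and incidences can perform arithmetic. Noise moves the solution, but only among matrices with the same incidences. The geometric constructions go back to von Staudt, and their use in general position is due to Mn\"ev \cite{Mnev} and Shor \cite{Shor}; see also Goodman et al.\ \cite{GPS}. What we add is a version with a polynomial error bound, and data for which a convex program is forced to realize it.

Throughout the paper, $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\norm{\cdot}_2$ the spectral norm and $\norm{\cdot}_*$ the nuclear norm. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise, and $\norm{\cdot}_\theta^*$ is dual to $\norm{\cdot}_\theta$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and $x_-=\max\{-x,0\}$.

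\subsection*{Stable Instances and Arithmetic Circuits}

A nonzero $X$ is a positive multiple of an optimal solution of \eqref{eq:laros} if and only if $\lambda A\in\partial\norm{X}_\theta$ for some $\lambda>0$ (see \cite{DV}). Explicitly, there must be $Y$ and $S$ with
\begin{equation}\label{eq:kkt}
\lambda A=Y+\theta S,\quad \norm{Y}_2\le1,\quad \ip{Y}{X}=\norm{X}_*,\quad \norm{S}_\infty\le1,\quad\ip{S}{X}=\norm{X}_1,
\end{equation}
and then $\lambda=1/\norm{A}_\theta^*$. The \emph{type} of $X$ consists of its rank, its set of nonzero rows and its set of nonzero columns. We call $A$ \emph{$\rho$-stable} if every $A'$ with $\norm{A'-A}_\infty\le\rho$ is nonzero, and all optimal solutions for all such $A'$ have the same type.

We say that a question can be answered in \emph{smoothed polynomial time} if there is an algorithm with the following property. Take any rational instance with data entries in $[-1,1]$ and any rational $\sigma\in(0,1]$, and add independent noise, uniform on $[-\sigma,\sigma]$, to each data entry. Given $\sigma$ and access to the perturbed entries at any requested precision, the algorithm answers correctly with probability at least $2/3$, in time polynomial in the input length and $1/\sigma$.

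PosSLP was introduced by Allender et al.\ \cite{ABKM}. Its input is a straight-line program with operations $+,-,\times$ and the constant $1$. It captures polynomial time with exact unit-cost rational arithmetic, and it is not known to lie in BPP or in NP. We use the following form. A \emph{comparison instance} of length $d$ is a program $v_0=1,v_1,\dots,v_d$, in which each $v_k$ is the sum or the product of two earlier values, with two designated values $v^+\ne v^-$. The question is whether $v^+>v^-$. To reduce PosSLP to it, write each intermediate integer as a difference of two positive integers, starting from $1=2-1$. This needs only sums and products. If the output is $N_1-N_2$, take $v^+=2N_1$ and $v^-=2N_2+1$.

\section{Optimal Solutions of Rank at Most Two}

\begin{theorem}\label{thm:easy}
\begin{enumerate}
\item[(i)] Let $A$, $\theta>0$ and $\rho>0$ be rational, and let $A$ be $\rho$-stable. In time polynomial in their bit length, one can decide whether the optimal solutions of \eqref{eq:laros} have rank at most two, and if so find their type.
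\item[(ii)] If the entries of $A$ are independent with densities bounded by $\kappa$, then $A$ fails to be $\rho$-stable with probability at most $2^{O((m+n)^2)}\kappa\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
Rounding a $\rho$-stable matrix to precision $\rho/2$ gives a $(\rho/2)$-stable matrix with the same type of solution. For uniform or Gaussian noise of size $\sigma\le1$ and failure probability $p$, the running time is thus polynomial in the input length and $\log(1/(\sigma p))$.
\end{remark}

Let $H\ge2$ be an integer bounding $m$, $n$, $\theta$, $1/\theta$, $\norm{A}_\infty$ and $1/\rho$. Put $\gamma=H^{-c}$ for a large absolute constant $c$. The algorithm is as follows.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{{\bf The Low-Rank Test.}
\begin{description}
\item[Step 1.] Find a rational $\hat X$ with $\norm{\hat X}_\theta\le1$ and $\ip{A}{\hat X}\ge(1-\gamma^{40})\norm{A}_\theta^*$.
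\item[Step 2.] If $\sigma_3(\hat X)>\gamma^{16}$, report that the rank is at least three and stop.
\item[Step 3.] If $\sigma_2(\hat X)\le\gamma^4$, set $r=1$ and $\tau=\gamma$. Otherwise set $r=2$ and $\tau=\gamma^5$.
\item[Step 4.] Find rational $P\in\R^{m\times r}$ and $Q\in\R^{n\times r}$, with rows $P_i,Q_j$ of norm at most $2$, such that $\norm{\hat X-PQ^T}_2\le2\gamma\tau^3$. Report rank $r$, the rows with $\norm{P_i}\ge\tau$ and the columns with $\norm{Q_j}\ge\tau$.
\end{description}}}
\medskip

\begin{pf}
(i) The unit ball of $\norm{\cdot}_\theta$ lies between Euclidean balls of radii $H^{-O(1)}$ and $1$. Step 1 therefore takes polynomial time by the ellipsoid method \cite{GLS}. The other steps are linear algebra, and $P,Q$ exist because $\sigma_{r+1}(\hat X)\le\gamma\tau^3$. In this proof, $\poly$ means $H^{O(1)}$ with an exponent independent of $c$.

Let $\lambda=1/\norm{A}_\theta^*\ge H^{-2}$, and let $X^+$ minimize
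$$\norm{X}_\theta-\lambda\ip{A}{X}+\tfrac12\norm{X-\hat X}^2 .$$
The first two terms have a nonnegative sum, which is at most $\gamma^{40}$ at $\hat X$. Hence $\norm{X^+-\hat X}\le2\gamma^{20}$. Also $\sigma_1(\hat X)\ge1/\poly$, so $X^+\neq0$. The optimality condition for $X^+$ is
$$\lambda A-(X^+-\hat X)=Y+\theta S,\qquad Y\in\partial\norm{X^+}_*,\quad S\in\partial\norm{X^+}_1 .$$
By stability, $X^+$ has the type that we seek. This justifies Step 2.

Now suppose that Step 4 is reached. Then $\sigma_r(\hat X)\ge\tau/(\gamma\,\poly)$. Replace the rows of $P$ and $Q$ of norm less than $\tau$ by zero. If $r=2$, we also rotate the other rows. Write $\ip{P_i}{Q_j}=\norm{P_i}\norm{Q_j}\sin(\alpha_i-\beta_j)$, and regard all the angles $\alpha_i,\beta_j$ as points of the circle $\R/\pi\mathbb Z$. Linking points at distance at most $\tau$ gives disjoint arcs of length at most $(m+n)\tau$, separated by more than $\tau$. Slide the angles in each arc to one end of that arc.

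Let $\tilde X$ be the product of the modified factors. Then $\norm{\tilde X-X^+}\le\poly\cdot\tau$. So $\tilde X$ has rank $r$ and $\sigma_r(\tilde X)\ge\tau/(\gamma\,\poly)$. Both factors have rank $r$, and hence $\tilde X$ has the reported type.

If $\tilde X_{ij}\ne0$, then $\ip{P_i}{Q_j}$ has the same sign and has absolute value at least $\tau^3/2$. For $r=2$ this is because the two angles stayed in different arcs. As $\tau^3/2>2\gamma\tau^3+2\gamma^{20}$, the entry $X^+_{ij}$ has that sign too. Thus $S\in\partial\norm{\tilde X}_1$.

Next let $\tilde X=\sum_{k\le r}\tilde\sigma_ku_kv_k^T$ be a singular value decomposition, with factors $U$ and $V$. We have
$$\sum_k\tilde\sigma_k(1-u_k^TYv_k)=\norm{\tilde X}_*-\ip{Y}{\tilde X}\le2\norm{\tilde X-X^+}_*\le\poly\cdot\tau .$$
Therefore $\norm{Yv_k-u_k}^2$ and $\norm{Y^Tu_k-v_k}^2$, which are at most $2(1-u_k^TYv_k)$, are at most $\poly\cdot\gamma$. It follows that
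$$\tilde Y=UV^T+(I-UU^T)Y(I-VV^T)\in\partial\norm{\tilde X}_*$$
is within $\poly\cdot\sqrt\gamma$ of $Y$. So a multiple of $\tilde X$ is optimal for the data $(\tilde Y+\theta S)/\lambda$, which are within $\rho$ of $A$ when $c$ is large. By stability, the reported type is correct.

(ii) Fix a type, with rank $r$, and let $\Sigma$ be the set of data having an optimal solution of that type. Number the $mn$ entries, put $\Sigma^0=\Sigma$, and put $\Sigma^k=\Sigma^{k-1}+[-\rho,\rho]e_k$.

Each $\Sigma^k$ is a projection of a real algebraic set defined by equations of bounded degree in $O((m+n)^2)$ variables. Indeed, the spectral conditions in \eqref{eq:kkt} read
$$X=U\mathrm{Diag}(s_1^2,\dots,s_r^2)V^T,\quad s_h\ne0,\quad U^TU=V^TV=I,\quad YV=U,\quad I-Y^TY=BB^T,$$
and the entrywise conditions read $X_{ij}=z_{ij}^2S_{ij}$, $S_{ij}^2+y_{ij}^2=1$, $y_{ij}z_{ij}=0$. Each remaining inequality or nonvanishing condition needs one more variable.

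A real algebraic set in $\R^N$ defined in degree at most $g$ has at most $g(2g-1)^{N-1}$ connected components \cite{Milnor}. Hence every line meets $\Sigma^{k-1}$ in at most $D=2^{O((m+n)^2)}$ intervals. Every line parallel to $e_k$ then meets $\Sigma^k\setminus\Sigma^{k-1}$ in a set of length at most $2\rho D$. By independence,
$$\Pr(A\in\Sigma^{mn}\setminus\Sigma)\le2mn\,\rho D\kappa .$$
Sum over the at most $m2^{m+n}$ types, and add the probability, at most $2\kappa\rho$, that $\norm{A}_\infty\le\rho$. Outside these events, every type that occurs within distance $\rho$ of $A$ also occurs at $A$. Finally, the convex function $\norm{\cdot}_\theta^*$ is differentiable almost everywhere, so the optimal solution at $A$ is almost surely unique.
\end{pf}

The proof rounds all small entries to zero without raising the rank. We now construct rank-three matrices for which this is impossible.

\section{Point-Line Configurations for Arithmetic Circuits}\label{sec:conf}

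Fix a comparison instance of length $d$. From now on, $\poly$ denotes a quantity bounded by a fixed power of $d$. The power may change between occurrences. It may depend on parameters already chosen, but not on parameters chosen later. Put
$$\delta_0=8^{-2^d}.$$
By padding the program we assume that $d$ exceeds an absolute constant, so that $\delta_0$ is below every quantity $1/\poly$ that we meet.

\subsection{A contracting circuit}

As in Etessami and Yannakakis \cite{EY}, we first scale the program so that its values are small. For a real input $t$ and $0\le k\le h\le d$, let $x_{h,k}=t^{2^h}v_k$. Thus $x_{0,0}=t$. Level $h+1$ is computed from level $h$ by $x_{h+1,k}=x_{h,0}x_{h,k}$ for $k\le h$, and by
$$x_{h+1,h+1}=x_{h,i}x_{h,j}\quad\text{or}\quad x_{h+1,h+1}=x_{h,0}(x_{h,i}+x_{h,j}),$$
according as $v_{h+1}=v_iv_j$ or $v_{h+1}=v_i+v_j$. This circuit has $O(d^2)$ sum and product gates.

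Since $v_k\le2^{2^k}$, we have $|x_{h,k}|\le(2|t|)^{2^h}$. On vectors with entries in $[-1/8,1/8]$, the map from one level to the next is $1/2$-Lipschitz in the maximum norm. So for $|t|\le1/32$, small errors committed at each level accumulate by at most a factor of two. The two outputs are $z^\pm=t^{2^d}v^\pm$.

\subsection{Separated slopes}

The gate values are close to each other, so we represent each of them as the sum of two numbers, called \emph{slopes}. We start with the slopes $0$, $1$ and $\infty$, and with two free slopes $t-f$ and $f$ for the input. Every later slope is either free or is computed from earlier ones by an operation
$$\text{(S)}\quad w=a+b-c\qquad\text{or}\qquad\text{(P)}\quad w=ab .$$
If a value $x$ is held as a pair $(p,q)$ with $p+q=x$, a new free slope $f$ and one operation (S) give the new pair $(x-f,f)$. An ordinary sum is the case $c=0$ of (S).

For a gate $x+y$, form $(x-f_1,f_1)$ and $(y-f_2,f_2)$ and add them coordinatewise. For a gate $xy$, form $(x-f_1,f_1)$, $(x-f_2,f_2)$ and $(y-f_3,f_3)$. Four products and two sums then give the pair
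$$\big((x-f_1)(y-f_3)+(x-f_2)f_3,\ \ f_1(y-f_3)+f_2f_3\big),$$
whose sum is $xy$. Each slope created by a gate is a polynomial of degree at most two in the input values and the free slopes of that gate.

At $t=0$ all gate values vanish. The slopes created by the two kinds of gate are then
$$\pm f_1,\ \pm f_2,\ \pm(f_1+f_2)\qquad\text{and}\qquad\pm f_1,\ \pm f_2,\ \pm f_3,\ \pm f_1f_3,\ \pm f_2f_3,\ \pm(f_1-f_2)f_3 .$$
Each list consists of distinct nonconstant polynomials. A nonzero polynomial of degree $g$ cannot vanish on all of $\{1,\dots,g+1\}^3$. Taking $f=2$ for the input and searching gate by gate, we can therefore give the free slopes integer values of size $\poly$ so that \emph{at $t=0$ all finite slopes are distinct integers}.

Finally, let $(p^+,q^+)$ and $(p^-,q^-)$ hold $z^+$ and $z^-$. We add one \emph{test operation} $w_*=p^++q^+-p^-$. Its output is not added to the list of slopes. Note that
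\begin{equation}\label{eq:test}
w_*-q^-=t^{2^d}(v^+-v^-).
\end{equation}

\subsection{Quadrangles}

We use homogeneous coordinates. A point $(\xi,\eta)$ is the vector $(\xi,\eta,1)$. The lines $\eta=s\xi+g$ and $\xi=g$ are $(s,-1,g)$ and $(1,0,-g)$. Each slope $s$ in our list gives a \emph{slope point} $(1,s,0)$, or $(0,1,0)$ if $s=\infty$. All slope points lie on the line at infinity $(0,0,1)$.

To each operation we attach four vertices and the six lines joining them:
\begin{center}
\begin{tabular}{|c|cccc|cccccc|}
\hline
&$V_1$&$V_2$&$V_3$&$V_4$&$V_1V_2$&$V_1V_3$&$V_2V_3$&$V_2V_4$&$V_3V_4$&$V_1V_4$\\
\hline
(S)&$(0,0)$&$(0,a-c)$&$(1,a)$&$(1,w)$&$\infty$&$a$&$c$&$b$&$\infty$&$w$\\
(P)&$(0,-ab)$&$(0,-b)$&$(b,0)$&$(1,0)$&$\infty$&$a$&$1$&$b$&$0$&$w$\\
\hline
\end{tabular}
\end{center}
The right half of the table lists the slopes of the lines. At $t=0$ the vertices are distinct and the three lines through each vertex have different slopes, so no three vertices are collinear.

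Given $V_1$, the ordinate of $V_2$ and the first five slopes, we can draw the figure in the order $V_2$, $V_3$, $V_4$, $V_1V_4$, by intersecting lines and joining points. Any such drawing is a translate of a dilate of the one in the table. Its last line therefore has slope $a+b-c$ or $ab$, respectively.

Translate the quadrangles one at a time, so that at $t=0$ no vertex of one lies on a line of another. Each step excludes only $\poly$ lines of translation vectors, so integer translations of size $\poly$ can be found by search.

Let $p_i(t)$ be the vertices and slope points. Let $l_j(t)$ be the lines of the quadrangles and the line at infinity. Let $\cZ$ be the set of intended incidences $(i,j)$: each slope point with the line at infinity, and each line of a quadrangle with its two vertices and its slope point. The last line $l_{j_*}$ of the test quadrangle is the exception, in that we assign it no slope point. Let $p_{i_*}$ be the slope point of $q^-$, and put $e_*=(i_*,j_*)$. The construction has the following properties.
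\begin{itemize}
\item For all $t$, we have $\ip{p_i(t)}{l_j(t)}=0$ on $\cZ$, and $\ip{p_{i_*}(t)}{l_{j_*}(t)}$ equals \eqref{eq:test}.
\item At $t=0$ all vectors are integral and of norm $\poly$, and $\ip{p_i(0)}{l_j(0)}=0$ exactly on $\cZ\cup\{e_*\}$.
\item For $|t|\le1/32$ the vectors are within $\poly\cdot|t|$ of their values at $0$. For rational $t$ they can be computed to any inverse polynomial accuracy in polynomial time.
\end{itemize}

The next proposition shows that an approximate realization is close to an exact one, with a constant that does not grow exponentially with the depth of the circuit.

\begin{proposition}\label{prop:conf}
There are an integer $C\le\poly$ and a number $t_1\ge1/\poly$ with the following property. Let $0<t_0\le t_1$, let $\tilde p_i,\tilde l_j$ be within $t_0t_1$ of $p_i(t_0),l_j(t_0)$, and let $|\ip{\tilde p_i}{\tilde l_j}|\le\nu$ on $\cZ$. Then there are vectors $\hat p_i,\hat l_j$ such that
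\begin{enumerate}
\item[(i)] $\ip{\hat p_i}{\hat l_j}=0$ on $\cZ$;
\item[(ii)] each vector, and each inner product of a point and a line, has changed by at most $C\nu$;
\item[(iii)] $\ip{\hat p_{i_*}}{\hat l_{j_*}}$ is nonzero, has the sign of $v^+-v^-$, and has absolute value at most $\delta_0$.
\end{enumerate}
\end{proposition}

\begin{pf}
We may take $\nu$ to be the largest residual, so $\nu\le\poly\cdot t_0t_1$. We call a quantity \emph{small} if it is at most $\poly\cdot\nu$, with $\poly$ independent of $t_0$ and $t_1$. We choose $t_1\le1/64$ last, so that all vectors below stay close to their values at $t=0$. In particular, a cross product that is a nonzero integer vector at $t=0$ keeps norm at least $1/2$.

First project each slope point onto the plane orthogonal to the approximate line at infinity. This is a small change. Let $\pi_0,\pi_\infty,\pi_1$ be the resulting points for the slopes $0,\infty,1$. Then $\pi_1=\alpha\pi_0+\beta\pi_\infty$ with $\alpha,\beta$ near $1$. The matrix $T$ with columns $\alpha\pi_0$, $\beta\pi_\infty$, $(0,0,1)^T$ is near the identity. Apply $T^{-1}$ to all points and $T^T$ to all lines, which preserves inner products. Then rescale each vector, by a factor near $1$, to restore the coordinate that is $\pm1$ in its standard form. Now the line at infinity and the slopes $0,1,\infty$ are exact. Every other slope point has the form $(1,\tilde s,0)$, and all residuals are small.

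For each operation, draw an exact quadrangle from the approximate vertex $V_1$, the approximate ordinate of $V_2$ and the approximate input slopes. Apart from placing $V_2$ on the vertical line through $V_1$, each step produces a vector orthogonal to two earlier vectors $y,y'$ with $\norm{y\times y'}\ge1/2$. A vector whose inner products with $y$ and $y'$ are small is at a small distance from a multiple of $y\times y'$. The number of steps is bounded, so the exact quadrangle is at a small distance from the approximate one. Consequently, the approximate slopes satisfy every operation other than the test up to a small error.

Define the approximate value of a gate to be the sum of its two approximate output slopes, and let $\hat t$ be the sum of the two input slopes. Then $t_0/2\le\hat t\le2t_0$. A gate contains a bounded number of operations. Hence each approximate gate value satisfies its gate equation up to a small error. Likewise, each approximate slope is at a small distance from its defining polynomial, evaluated at the approximate gate inputs and free slopes.

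Keep the free slopes and recompute all the others exactly. By the contraction property, the gate values change by small amounts. Each slope depends only on the input values and free slopes of its own gate, so it also changes by a small amount. Redraw the quadrangles with the recomputed slopes, and undo the rescaling and the map $T$. This proves (i) and (ii).

By \eqref{eq:test}, the inner product in (iii) is $\mu\,\hat t^{\,2^d}(v^+-v^-)$ with $1/2\le\mu\le2$. Its absolute value is at most $2(2\hat t)^{2^d}\le\delta_0$.
\end{pf}

Taking $\nu=0$, we see that (iii) holds for every exact realization in this neighborhood, including the one at $t_0$.

\section{Optimal Solutions of Rank Three and Four}

\begin{theorem}\label{thm:hard}
From a comparison instance of length $d$ one can compute in polynomial time a rational matrix $\bar A$, rational numbers $\theta,\rho\ge1/\poly$ and a row index $i_0$ with the following properties. Every real matrix $A'$ with $\norm{A'-\bar A}_\infty\le\rho$ has its entries in $(0,1)$. In every optimal solution $X$ of \eqref{eq:laros} with data $A'$, all columns and all rows other than $i_0$ are nonzero, and
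\begin{enumerate}
\item[(i)] if $v^+>v^-$, then $X$ has rank three and row $i_0$ is zero;
\item[(ii)] if $v^+<v^-$, then $X$ has rank four and row $i_0$ is nonzero. Both $\sigma_4(X)$ and the norm of this row are at most $2^{-2^d}\sigma_1(X)$.
\end{enumerate}
In particular, $\bar A$ is $\rho$-stable.
\end{theorem}

\begin{remark}
The bound in (ii) needs no complexity assumption. A test that certifies the rank by bringing the error below the smallest nonzero singular value requires exponentially many correct digits at every point of the ball. The small row also has a large effect on sequential extraction. If we erase the rows-by-columns submatrix occupied by $X$, nothing is left in case (ii). In case (i), row $i_0$ is left as a second feature, and in our construction it has an entry larger than $3/4$.
\end{remark}

\subsection{Construction of the data}

We first add points and lines that will allow us to make the data positive. Let the integer $M\le\poly$ exceed twice the absolute value of every coordinate of the $p_i(0)$ and $l_j(0)$. Put
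$$p^\circ=(1,-M^2,M),\qquad l^\circ=(M^4,M,1).$$
The \emph{anchor points} are the three vectors obtained from $M^5p^\circ$ by adding a standard basis vector. The three \emph{anchor lines} are obtained from $M^5l^\circ$ in the same way. Each triple is integral and linearly independent.

The integers $\ip{p_i(0)}{l^\circ}$ and $\ip{p^\circ}{l_j(0)}$ are nonzero, and they are positive for $i=i_*$ and $j=j_*$. Also $\ip{p^\circ}{l^\circ}>0$. Change the signs of some of the $p_i$ and $l_j$ to make all these integers positive. This does not affect Proposition \ref{prop:conf}. At $t=0$, every point-line inner product involving an anchor is now a positive integer.

Fix $t_0=1/\poly\le t_1$ so small that all inner products, cross products and $3\times3$ determinants of our vectors change by at most $1/2$ between $t=0$ and $t=t_0$. Let $n_0$ bound both the number of lines $l_j$ and one plus the number of points $p_i$. Set
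$$\theta=\frac{1}{1000\,C\,n_0^2}.$$

Let the rows of $P$ be the points $p_i(t_0)$, one zero row with index $i_0$, and $K$ copies of each anchor point. Let the rows of $L$ be the lines $l_j(t_0)$ and $K$ copies of each anchor line. Put $X_0=PL^T$. We call the block of non-anchor rows and columns the \emph{core}, and we call a position \emph{large} if it is outside $\cZ\cup\{e_*\}$ and row $i_0$. At large positions $X_0$ has absolute value at least $1/2$, and at those outside the core it is positive.

Let $X_0=U\Sigma V^T$ be a compact singular value decomposition. The squared norm of row $i$ of $U$ is $P_i^T(P^TP)^{-1}P_i\le\poly/K$, and similarly for $V$. Fix $K\le\poly$ so that all rows of $U$ and $V$ have norm at most $\theta^2/n_0$. Note that $\norm{X_0}\le\poly$ and $\sigma_3(X_0)\ge1/\poly$.

Let $u$ be the unit vector with entries $3/5$ at $i_*$ and $4/5$ at $i_0$. Let $e$ be the standard basis vector of column $j_*$, and let $J$ be the indicator matrix of the core. Define
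$$B=ue^T+3\theta J,\qquad B'=\frac{(1-\theta^2)B}{\norm{B}_2},\qquad W=(I-UU^T)B'(I-VV^T),\qquad Y=UV^T+W .$$
Since $B'$ is supported on the core, the choice of $K$ gives
\begin{equation}\label{eq:W}
\norm{W}_2\le1-\theta^2,\qquad\norm{W-B'}_2\le2\theta^2,\qquad\norm{Y-B'}_\infty\le3\theta^2 .
\end{equation}
Put $\eps=3n_0\theta$ and $b=u^TBe\in[1,1+\eps]$. In orthonormal bases beginning with $u$ and $e$, the three blocks of $B$ other than the entry $b$ have norm at most $\eps$. Hence
$$b\le\norm{B}_2\le\left\|\begin{pmatrix}b&\eps\\ \eps&\eps\end{pmatrix}\right\|_2\le b+2\eps^2,$$
and therefore
\begin{equation}\label{eq:cheap}
u^TYe\ge(1-\theta^2)(1-2\eps^2)-3\theta^2\ge1-22n_0^2\theta^2 .
\end{equation}

Let $S$ equal the sign of $X_0$ at the large positions. Let it equal $1$ at $(i_*,j_*)$ and $(i_0,j_*)$, and $1/2$ elsewhere. Our data matrix is
$$A=Y+\theta S .$$
On the core we have $B'_{ij}\ge5\theta/2$, and off the core we have $S_{ij}\ge1/2$. So by \eqref{eq:W} all entries of $A$ lie in $[\theta/4,9/10]$. Write
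$$\phi(X)=\norm{X}_\theta-\ip{A}{X}=\psi(X)+\theta\chi(X),\qquad\psi(X)=\norm{X}_*-\ip{Y}{X},\qquad\chi(X)=\norm{X}_1-\ip{S}{X}.$$
Both $\psi$ and $\chi$ are nonnegative, and $\phi(X_0)\le2\theta\delta_0$. If $\nu(X)$ denotes the sum of $|X_{ij}|$ over the positions where $S_{ij}=1/2$, then
\begin{equation}\label{eq:chi}
\chi(X)\ge\tfrac12\nu(X)+2(X_{e_*})_- .
\end{equation}

\subsection{Structure of the perturbed solutions}

We first locate the solution approximately.

\begin{lemma}\label{lem:loc}
If $\norm{X}=\norm{X_0}$ and $\phi(X)\le\zeta\le1$, then $\norm{X-X_0}\le\poly\cdot\sqrt\zeta$.
\end{lemma}

\begin{pf}
For unit vectors $x,y$, let $x_\perp=(I-UU^T)x$ and $y_\perp=(I-VV^T)y$. By \eqref{eq:W},
$$1-x^TYy\ge\tfrac12\theta^2\big(\norm{x_\perp}^2+\norm{y_\perp}^2\big).$$
Apply this to the singular vector pairs of $X$ and use the Cauchy--Schwarz inequality. We obtain
$$\norm{X-UU^TXVV^T}\le2\theta^{-1}\sqrt{\norm{X}_*\psi(X)} .$$
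In this proof, write $\approx$ for equality up to $\poly\cdot\sqrt\zeta$. Then $X\approx PTL^T$ for some $3\times3$ matrix $T$. By \eqref{eq:chi}, $p_i^TTl_j\approx0$ on $\cZ$.

Let $p_1,\dots,p_4$ be the vertices of one quadrangle. Each lies on two lines whose cross product has norm at least $1/2$, so $T^Tp_k\approx\mu_kp_k$ for some scalars $\mu_k$. Any three vertices have a determinant of absolute value at least $1/2$. Thus $p_4=\sum_{k\le3}c_kp_k$ with $1/\poly\le|c_k|\le\poly$, and applying $T^T$ gives $\mu_k\approx\mu_4$ for each $k$. Hence $T\approx\mu_4I$ and $X\approx\pm X_0$. Since $\psi(-X_0)=2\norm{X_0}_*\ge1$, the minus sign is possible only if $\poly\cdot\sqrt\zeta\ge1$, in which case the claim is trivial.
\end{pf}

We can now determine the exact structure.

\begin{proposition}\label{prop:local}
There is $r\ge1/\poly$ with the following property. If $\norm{E}\le r$, $\norm{X-X_0}\le r$, and $X$ minimizes $\phi-\ip{E}{\cdot}$, then $X$ satisfies the conclusions of Theorem \ref{thm:hard}.
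\end{proposition}

\begin{pf}
We choose $r\le\theta^2$ last. The matrix $X$ has the signs of $X_0$ at all large positions, so all columns and all rows other than $i_0$ are nonzero. Write $X=X_3+R$, where $X_3$ is the best rank-three approximation of $X$. Put $\nu=\nu(X)$ and $\omega=\nu+\norm{R}_*$.

We begin by constructing an exact realization near $X$. Since $\norm{X_3-X_0}\le2r$, we have $X_3=\tilde P\tilde L^T$, where
$$\tilde P=X_3L(L^TL)^{-1},\qquad\tilde L=X_3^T\tilde P(\tilde P^T\tilde P)^{-1}$$
are within $\poly\cdot r$ of $P$ and $L$. The entries of $X_3$ on $\cZ$ are at most $\omega$ in absolute value. Apply Proposition \ref{prop:conf} to the rows of $\tilde P$ and $\tilde L$ that belong to the configuration. Row $i_0$ of $\tilde P$ has inner product at most $\omega$ in absolute value with each anchor row of $\tilde L$, so its norm is at most $\poly\cdot\omega$. Replace it by zero, and keep the anchor rows.

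We obtain $\hat X=\hat P\hat L^T$ of rank three, which vanishes on $\cZ$ and on row $i_0$. It satisfies
\begin{equation}\label{eq:hat}
\norm{\hat P-\tilde P}+\norm{\hat L-\tilde L}+\norm{\hat X-X}\le\poly\cdot\omega,\qquad|\hat X_{e_*}-(X_3)_{e_*}|\le C\omega .
\end{equation}
Let $\delta=(\hat X_{e_*})_-$. By Proposition \ref{prop:conf}, $\delta=0$ if $v^+>v^-$, and $0<\delta\le\delta_0$ otherwise.

Next we compare the values of $\psi$. Let $O_3$ and $\hat O$ be the polar factors of $X_3$ and $\hat X$, that is, the products of their matrices of left and right singular vectors. As $\sigma_3(X_0)\ge1/\poly$, both are within $\poly\cdot r$ of $UV^T$. From $\ip{O_3}{R}=0$ and \eqref{eq:W},
$$\psi(X)-\psi(X_3)=\norm{R}_*-\ip{W}{R}-\ip{UV^T-O_3}{R}\ge(\theta^2-\poly\cdot r)\norm{R}_* .$$
Since $\hat O\in\partial\norm{\hat X}_*$, we also have
$$\psi(\hat X)-\psi(X_3)\le\ip{\hat O-UV^T}{\hat X-X_3}-\ip{W\hat L}{\hat P-\tilde P}-\ip{W^T\tilde P}{\hat L-\tilde L}\le\poly\cdot r\,\omega .$$
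The last step uses $WL=0$ and $W^TP=0$. Finally, $|\ip{E}{X-\hat X}|\le\poly\cdot r\,\omega$. For small $r$, these bounds and \eqref{eq:chi} give
\begin{equation}\label{eq:lower}
\phi(X)-\ip{E}{X}\ge\psi(\hat X)-\ip{E}{\hat X}+\frac{\theta^2}{2}\norm{R}_*+\frac\theta4\nu+2\theta(X_{e_*})_- .
\end{equation}

Consider the competitor $X^c=\hat X+\frac53\delta\,ue^T$. It is nonnegative at $e_*$ and at $(i_0,j_*)$, it vanishes where $S_{ij}=1/2$, and it has the signs of $X_0$ at the large positions. Hence $\chi(X^c)=0$. The triangle inequality and \eqref{eq:cheap} give
$$\phi(X^c)-\ip{E}{X^c}\le\psi(\hat X)-\ip{E}{\hat X}+\tfrac53\delta\,(1-u^TYe+r)\le\psi(\hat X)-\ip{E}{\hat X}+40n_0^2\theta^2\delta .$$
Because $X$ is a minimizer, we conclude from \eqref{eq:lower} that
\begin{equation}\label{eq:key}
\frac{\theta^2}{2}\norm{R}_*+\frac\theta4\nu+2\theta(X_{e_*})_-\le40n_0^2\theta^2\delta .
\end{equation}

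If $v^+>v^-$, then $\delta=0$. So $\omega=0$ and $X=\hat X$, which proves (i).

Suppose now that $v^+<v^-$. If $R=0$, then \eqref{eq:hat} and \eqref{eq:key} give
$$\delta\le(X_{e_*})_-+C\nu\le180\,C\,n_0^2\theta\,\delta<\delta,$$
a contradiction. Thus $X$ has rank at least four. By \eqref{eq:hat} and \eqref{eq:key}, $\norm{X-\hat X}\le\poly\cdot\delta_0$. This gives the stated bounds on $\sigma_4(X)$ and on row $i_0$.

It remains to show that the rank is exactly four and that row $i_0$ is nonzero. By optimality, $A+E=Y'+\theta S'$ with $Y'\in\partial\norm{X}_*$ and $S'\in\partial\norm{X}_1$. Thus
$$Y'=UV^T+B'+(W-B')+\theta(S-S')+E .$$
Delete row $i_0$ from all these matrices. What remains of $B'$ has spectral norm at most $3/5+3n_0\theta$. What remains of $S-S'$ is supported on the core, since $S'=S$ at the large positions, and so has norm at most $2n_0$. The fourth singular value of what remains of $Y'$ is therefore at most
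$$3/5+5n_0\theta+3\theta^2<1 .$$
On the other hand, $(Y')^T$ is an isometry on the column space of $X$. So the vectors in that space with coordinate $i_0$ equal to zero form a subspace of dimension at most three. Both claims follow.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:hard}]
Let $\norm{A'-A}_\infty\le2\rho$. Since $\phi\ge0$ and $\phi(X_0)\le2\theta\delta_0$, the number $\norm{A}_\theta^*$ is within $\poly\cdot\delta_0$ of $1$. Hence $E=A'/\norm{A'}_\theta^*-A$ has norm at most $\poly\cdot(\rho+\delta_0)$.

Scale an optimal solution $X$ for $A'$ so that $\norm{X}=\norm{X_0}$. By \eqref{eq:kkt}, it minimizes $\phi-\ip{E}{\cdot}$, and $\phi(X)=\ip{E}{X}$. For a sufficiently small $\rho=1/\poly\le\theta/16$, Lemma \ref{lem:loc} shows that Proposition \ref{prop:local} applies.

The matrix $S$ is determined by the integer configuration at $t=0$. The matrix $Y$ can be approximated to any inverse polynomial accuracy in polynomial time, because $X_0$ can and $\sigma_3(X_0)\ge1/\poly$. Let $\bar A$ be a rational matrix with $\norm{\bar A-A}_\infty\le\rho$.
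\end{pf}

\begin{remark}
The same dichotomy holds for the proximal mapping
$$X(D)=\arg\min_X\ \norm{X}_\theta+\tfrac12\norm{X-D}^2,$$
although this problem is strongly convex. Take $D=A+\beta X_0$ with $\beta=\theta/(8\norm{X_0})$. Then $X(D)$ minimizes $\phi(X)+\frac12\norm{X-\beta X_0}^2$, so it is within $\poly\cdot\sqrt{\delta_0}$ of $\beta X_0$. The mapping is nonexpansive. For every $D'$ in a ball of radius $1/\poly$ about $D$, Proposition \ref{prop:local} therefore applies to $X(D')/\beta$, with $E=D'-X(D')-A$.
\end{remark}

\section{Matrix Completion}

Given entries $B_{ij}$ for $(i,j)\in\Omega$, the nuclear norm completion problem is
\begin{equation}\label{eq:mc}
\begin{array}{rl}
\min&\norm{X}_*\\
\mathrm{s.t.}&X_{ij}=B_{ij},\quad(i,j)\in\Omega .
\end{array}
\end{equation}
Hardt et al.\ \cite{HMRW} give hardness results for completion under a rank constraint, but Problem \eqref{eq:mc} is convex and its optimal value can be approximated in polynomial time. We now place the configuration in the dual solution of \eqref{eq:mc}. Its small test entry then decides the sign of a much larger entry of the primal solution.

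\begin{theorem}\label{thm:mc}
From a comparison instance of length $d$ one can compute in polynomial time a pattern $\Omega$, rational values $\bar B_{ij}\in[-1,1]$ on $\Omega$, a position $e_*\notin\Omega$ and a rational $\rho\ge1/\poly$ with the following property. Whenever $|B_{ij}-\bar B_{ij}|\le\rho$ on $\Omega$, every optimal solution of \eqref{eq:mc} satisfies
$$X_{e_*}\le-\rho\ \text{ if }v^+>v^-,\qquad X_{e_*}\ge\rho\ \text{ if }v^+<v^- .$$
Moreover, for each $s\in[-\rho,\rho]$ there is a completion with $X_{e_*}=s$ whose nuclear norm is within $2^{-2^d}$ of the optimal value.
\end{theorem}

\begin{pf}
Take the configuration of Section \ref{sec:conf} at $t_0=t_1$. Scale it by a factor $1/\poly$, so that the matrices $P_c$ and $L_c$ of its points and lines have squared Frobenius norm at most $1/2$. Append three rows to each:
$$P=\begin{pmatrix}P_c\\(I-P_c^TP_c)^{1/2}\end{pmatrix}\in\R^{m\times3},\qquad L=\begin{pmatrix}L_c\\(I-L_c^TL_c)^{1/2}\end{pmatrix}\in\R^{n\times3}.$$
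Then $P^TP=L^TL=I$. Let $F_0$ be the polar factor of the first $m-3$ columns of $I-PP^T$, whose Gram matrix is at least $I/2$. Define $H_0$ from $L$ in the same way. The matrix
$$Y_0=\begin{pmatrix}PL^T&F_0\\H_0^T&0\end{pmatrix}$$
is orthogonal of order $N=m+n-3$. The unobserved positions are those of $\cZ\cup\{e_*\}$ in the upper left block, together with the whole lower right block. Let $\bar B$ be a rational approximation of $Y_0$ on $\Omega$ with error at most $\rho$ and entries in $[-1,1]$.

Let $f(s)$ be the optimal value of \eqref{eq:mc} with the extra constraint $X_{e_*}=s$. Let $\mathcal C$ be the set of matrices of spectral norm at most one that are supported on $\Omega\cup\{e_*\}$. By duality,
$$f(s)=\max_{Y\in\mathcal C}\ \sum_{(i,j)\in\Omega}B_{ij}Y_{ij}+sY_{e_*}.$$
For any maximizer $Y$, the entry $Y_{e_*}$ is a subgradient of the convex function $f$ at $s$. Fix $|s|\le\rho$ and a maximizer $Y$. On $\mathcal C$ the objective has the form $\ip{Y_0+E}{\cdot}$ with $\norm{E}\le\poly\cdot\rho$, since $|(Y_0)_{e_*}|\le\delta_0\le\rho$. We claim that $Y$ is orthogonal.

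Comparing $Y$ with $Y_0\in\mathcal C$ gives
$$\tfrac12\norm{Y-Y_0}^2\le N-\ip{Y_0}{Y}\le\norm{E}\,\norm{Y-Y_0}.$$
Thus $\norm{Y-Y_0}\le2\norm{E}$, and $\Delta:=N-\norm{Y}_*$ lies in $[0,2\norm{E}^2]$. Write $\approx$ for equality up to $\poly\cdot\Delta$. Both $YY^T\approx I$ and $Y^TY\approx I$. In terms of the blocks $G,F,H^T$ of $Y$, this gives
$$GH\approx0,\quad H^TH\approx I,\quad G^TF\approx0,\quad F^TF\approx I,\quad G^TG+HH^T\approx I .$$
Since $H$ has $n-3$ columns, it follows that $G\approx\tilde P\tilde L^T$, where $\tilde P$ and $\tilde L$ have three orthonormal columns. They can be chosen within $\poly\cdot\rho$ of $P$ and $L$.

The matrix $G$ vanishes on $\cZ$. Proposition \ref{prop:conf}, applied after undoing the scaling, gives an exact realization $\hat P_c\approx\tilde P_c$, $\hat L_c\approx\tilde L_c$. The last three rows $\tilde P_a$ of $\tilde P$ satisfy $\tilde P_a^T\tilde P_a=I-\tilde P_c^T\tilde P_c\succeq I/3$. Replace them by
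$$\tilde P_a(\tilde P_a^T\tilde P_a)^{-1/2}(I-\hat P_c^T\hat P_c)^{1/2}.$$
This gives $\hat P\approx\tilde P$ with orthonormal columns, and we construct $\hat L$ likewise. Let $\hat F$ and $\hat H$ be the polar factors of $(I-\hat P\hat P^T)F$ and $(I-\hat L\hat L^T)H$. The blocks $\hat P\hat L^T,\hat F,\hat H^T$ form an orthogonal matrix $\hat Y\in\mathcal C$ with $\hat Y\approx Y$. By optimality of $Y$,
$$0\ge\ip{Y_0+E}{\hat Y-Y}=\big(N-\ip{\hat Y}{Y}\big)+\ip{Y_0+E-\hat Y}{\hat Y-Y}\ge\Delta-\poly\cdot\rho\,\Delta .$$
For a sufficiently small $\rho=1/\poly$, this forces $\Delta=0$ and $Y=\hat Y$, as claimed.

By Proposition \ref{prop:conf}(iii), $Y_{e_*}$ has the sign of $v^+-v^-$ and absolute value at most $\delta_0$. If $v^+>v^-$, then $f$ has a positive subgradient at $-\rho$, so all its minimizers are at most $-\rho$. If $v^+<v^-$, it has a negative subgradient at $\rho$, so all its minimizers are at least $\rho$. Finally, a minimizer $s^*$ satisfies $|s^*|\le\min f\le\poly$. For $|s|\le\rho$ we obtain $f(s)-f(s^*)\le\delta_0|s-s^*|\le2^{-2^d}$.
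\end{pf}

Theorem \ref{thm:mc} concerns an entry of the completion and makes no claim about its rank. It shows that even a doubly exponentially small objective gap need not locate the solution to inverse polynomial accuracy, anywhere on a ball of data. We finish by restating the three theorems in terms of smoothed complexity.

\begin{corollary}
Whether the solution of \eqref{eq:laros} has rank at most two can be decided in smoothed polynomial time. Unless $\mathrm{PosSLP}\in\mathrm{BPP}$, none of the following can be decided in smoothed polynomial time:
\begin{enumerate}
\item[(i)] whether the solution of \eqref{eq:laros} has rank at most three, for positive data and $\theta$ given in the input;
\item[(ii)] whether a given row of that solution is nonzero;
\item[(iii)] whether a given missing entry is positive in the solutions of \eqref{eq:mc}, where the pattern $\Omega$ is given in the input and only the observed values are perturbed.
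\end{enumerate}
\end{corollary}

\begin{pf}
The first statement is Theorem \ref{thm:easy}. For the others, run the supposed algorithm on the instance of Theorem \ref{thm:hard} or Theorem \ref{thm:mc} with $\sigma=\rho$, generating the digits of the noise by coin flips as they are requested. Every outcome of the noise has the same answer, and this answer decides whether $v^+>v^-$. Since $1/\sigma\le\poly$, we obtain a randomized polynomial-time algorithm for PosSLP with error probability at most $1/3$.
\end{pf}

\end{document}
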